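# Doubly Exponentially Many Strategy Levels Matter in Interactive POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Finitely nested interactive POMDPs (I-POMDPs) arrange the models of an agent into strategy levels. We ask how many levels can produce new behavior in an interaction of $H$ steps. The answer is $2^{2^{\Theta(H)}}$ in the worst case, and it is attained in one fixed, finite, symmetric, zero-sum environment with two agents. In this environment, deciding whether some finitely nested type explains an observed action is 2EXPTIME-complete, and hence provably harder than computing an equilibrium. With a bound on the level, written in binary, the problem is EXPSPACE-complete. The lower bounds do not depend on ties or on exact optimization. They survive a constant perturbation of the rewards, and a constant amount of suboptimality and random error in every decision at every level. They also hold for agents with a common reward. The proof uses beliefs with two atoms to simulate alternation, and an error-correcting code to prevent any other belief from forging a computation.

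## 1. Introduction

In the I-POMDP framework of Gmytrasiewicz and Doshi (2005), an agent of level 0 treats the other agent as noise. An agent of level $l$ holds a belief over the physical state and over the other's models of lower level, and plans optimally for that belief. Anyone who uses the framework has to choose a level at which to stop. It would be useful to know a level beyond which nothing new can happen, so that every deeper model acts exactly like some shallower one.

For a finite horizon such a level exists, and we call it the **depth** of the interaction. One might expect a short interaction in a fixed environment to have small depth. We show that the depth can be doubly exponential in the horizon, and no larger. Thus, in a single environment, every level $l$ contributes a behavior that no lower level produces under any beliefs, and the difference appears within $O(\log\log l)$ steps.

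A related problem confronts an observer who wants to know whether any nested reasoning accounts for an action. We show that it is complete for doubly exponential time, even when the environment is fixed.

Long chains of reasoning are often suspected of being fragile, since small errors might accumulate from level to level. The chains constructed here tolerate an error $\eta>0$ in every decision of every nested model, where $\eta$ depends on neither the horizon nor the level. In particular, they persist when all agents use softmax action selection at a fixed low temperature.

Section 2 discusses related work and Section 3 reviews finitely nested I-POMDPs. Section 4 states the main bounds. We encode computations in Section 5, turn them into a game in Section 6, and embed all of these games in one environment in Section 7. Section 8 concludes. The proofs are in the Appendix.

## 2. Related Work

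Gmytrasiewicz and Doshi (2005) discuss the cost of solving a *given* nested model, and later work develops approximations for that task (Doshi & Gmytrasiewicz, 2009). Our questions quantify over all nested models. To do so we group models by the behavior they induce, following Rathnasabapathy, Doshi and Gmytrasiewicz (2006).

Repeatedly adding all best replies to a set of strategies yields a set closed under rational behavior (Basu & Weibull, 1991). Benisch, Davis and Sandholm (2010) compute this closure in polynomial time for two-player normal-form games. Our upper bounds adapt their procedure, and our main contribution is the lower bounds. Liu and Ziegler (2026) compare a cumulative recursion of this kind with rationalizability.

The closest lower bound we know is due to Conitzer and Sandholm (2005), who show that iterated dominance in Bayesian games can require exponentially many rounds. That result concerns the exact elimination of strategies in a growing family of games. Ours concerns the generation of behaviors in one environment, allows constant error, and yields completeness for a complexity class. For cooperative planning with a finite horizon, Bernstein, Givan, Immerman and Zilberstein (2002) prove NEXP-completeness.

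Our construction borrows several ideas. Giving agents addresses in an exponentially large object, and comparing their answers, is the method of Bernstein et al. (2002). Rubinstein (2016) uses error-correcting codes to make hardness results for games tolerate constant error. Our parity checks are a variant of the shift-register construction of Alon, Goldreich, Håstad and Peralta (1992), and our payoffs contain a quadratic scoring rule (Brier, 1950).

## 3. Background: Finitely Nested I-POMDPs

An *environment* for agents $i$ and $j$ consists of finite sets $S,A_i,A_j,\Omega_i,\Omega_j$ of states, actions and observations, together with rational transition, observation and reward functions. Rewards depend on the physical state and the joint action. The agents' frames are known, and each agent maximizes its expected total reward over $H$ steps.

A *history* of an agent is a sequence $h=(a^0,o^1,\dots,a^{t-1},o^t)$ of its own actions and observations, with $0\le t<H$. A *behavior* maps histories to distributions over actions. It is *history independent* if this map is constant.

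### 3.1 Models and Their Behaviors

A *base* gives each agent two finite lists of rational, history independent behaviors: a nonempty list of noise behaviors and a possibly empty list of subintentional models.

A type of level 0 consists of a belief over $S$ and a noise behavior for the other agent. It is therefore a POMDP. The set $M_{i,0}$ contains these types and $i$'s subintentional models. A type of level $l\ge1$ is given by an arbitrary belief over $S\times M_{j,l-1}$, and $M_{i,l}$ contains these types together with $M_{i,l-1}$.

A history is *possible* for a type if its observations have positive probability given its actions. At a possible history the type updates its belief by Bayes' rule and chooses uniformly among its optimal actions. At other histories the update is undefined, and we let the type choose uniformly among all actions. We write $B_{i,l}$ for the set of behaviors of the models in $M_{i,l}$.

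### 3.2 Example: Hierarchies That Collapse

In the multi-agent tiger game of Gmytrasiewicz and Doshi, an agent's immediate reward does not depend on the other's action. For $H=1$, every type therefore acts like a type of level 0.

There is also a trivial collapse in every environment if one admits, as subintentional models, finite state controllers for all deterministic $H$-step policies. Every behavior is equivalent to a mixture of these, so level 1 already contains all best replies. Our question thus requires simple subintentional models. The bases above allow the no-information model, the fixed distributions used in fictitious play, and the purely intentional hierarchy.

## 4. Depth and Explanations

**Definition 1 (Depth).** *The depth of an environment, for a given base and horizon, is the least $l$ such that $B_{i,l'}=B_{i,l}$ and $B_{j,l'}=B_{j,l}$ for all $l'\ge l$.*

**Definition 2 (Explanation).** *A type explains action $a$ at history $h$ if $h$ is possible for it and $a$ is optimal there. The problem* EXPLAIN *asks whether such a finitely nested type exists, given an environment, a base, $H$ in unary, $h$ and $a$. In* BOUNDED-EXPLAIN *the level of the type must be at most a number given in binary.*

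**Theorem 1 (Upper Bounds).** *Let $J_i$ and $J_j$ be the numbers of histories of the two agents. The depth is at most $2^{|A_i|J_i}+2^{|A_j|J_j}$, which is $2^{2^{O(H)}}$ for a fixed environment.* EXPLAIN *is in 2EXPTIME and* BOUNDED-EXPLAIN *is in EXPSPACE.*

**Theorem 2 (Lower Bounds).** *There is a symmetric zero-sum environment $\mathcal E^*$, with an action $a_0$, such that the following hold for every base that lists "always $a_0$" as a noise behavior of both agents.*

1. *For every $H\ge22$, the depth is at least $2^{2^{\lfloor H/2\rfloor-1}}$.*
2. *With this environment and base fixed,* EXPLAIN *is 2EXPTIME-complete and* BOUNDED-EXPLAIN *is EXPSPACE-complete.*

*There is also an environment with a common reward that has these properties. In both environments they persist under all sufficiently small changes of the agents' rewards, with a tolerance independent of $H$.*

Theorem 2 follows from Theorem 3 in Section 7, which also covers agents who make mistakes.

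**Definition 3 (Approximate Types).** *An action is $\eta$-optimal at a possible history if its value, conditional on that history, is within $\eta$ of the best. An $\eta$-type consists of a belief and any behavior that gives probability at least $1-\eta$ to the $\eta$-optimal actions at each possible history, and is uniform at the other histories. Levels are defined as before, with $\eta$-types in place of types throughout.*

Every ordinary type is an $\eta$-type.

## 5. Encoded Computations

We will let a policy describe a machine configuration, one letter for each private history, and let each strategy level undo one machine step. A plain copy of the tape would not work. Consider $N$ tapes that each differ from the blank tape in a different cell. In every cell, a uniform belief over them is within $1/N$ of the blank tape. An agent who tolerates constant error would act as if the blank tape had been produced. We therefore need encodings that are far apart, yet can be updated locally by a fixed finite mechanism.

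### 5.1 The Machine

Fix a one-tape alternating Turing machine with alphabet $\Sigma\supseteq\{0,1,\square\}$. Every transition moves the head, and universal states have two transitions for each scanned symbol. The machine accepts by erasing its tape and returning to the leftmost cell in a distinguished state.

For an input $w=w_0\cdots w_{n-1}\in\{0,1\}^n$ with $n\ge10$, put $D=2^n+n+1$. A *configuration* is a triple $C=(q,V^-,V^+)$. The *control* $q$ consists of the machine state and the scanned symbol. The *stacks* $V^-,V^+\in\Sigma^*$ list the symbols to the left and right of the head, nearest first, and have total length $D$. We write $V_d$ for the symbol at depth $d\ge0$, with $V_d=\varnothing$ beyond the end. The initial configuration $I_w$ and the accepting configuration $C_{\rm acc}$ have empty left stacks, and right stacks $w\square^{D-n}$ and $\square^D$, respectively.

A *move* $\delta$ is a transition together with the symbol $\gamma'$ that it will scan next. It changes a specified control $q$ to $q'$, pushes a specified symbol $\gamma$ on one stack, and pops $\gamma'$ from the other. It is a partial injection on configurations.

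A *rule* is a pair $(\delta_0,\delta_1)$ of moves from the same control. For an existential control the two moves are equal, and for a universal control they implement its two transitions. The *height* of $C_{\rm acc}$ is 0. For any other $C$ it is the least $l$ such that, for some rule, both $\delta_0(C)$ and $\delta_1(C)$ are defined and have height below $l$. If there is no finite derivation the height is infinite. Let $\mathrm{ht}(w)$ be the height of $I_w$.

### 5.2 The Code

An *address* is a pair $x=(f,v)$ of strings of $2n$ bits, indexed from 0. Let $X$ be the set of addresses. Put $p=\sum_{d<n}v_d2^d$, and let $\mathrm{low}(p)$ be the position of the lowest 1 in $p$, with $\mathrm{low}(0)=n$. Extend $v$ in both directions by the recurrence

$$v_{d+2n}=v_d+\sum_{t=1}^{2n-1}f_t\,v_{d+t}\pmod 2. \tag{1}$$

The letter $E(C)(x)$ of the encoding of $C$ consists of:

- the *check bit* $f_0$ and the control $q$;
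- for each stack $V$, the *near entry* $V_{\mathrm{low}(p)}$ and the *far entry* $V_{n+1+p}$;
- for each stack $V$ and symbol $\xi\in\Sigma$, except the pair $(V^+,\square)$, the *parity* $\sum_{d:V_d=\xi}v_d \bmod 2$.

These letters belong to a finite alphabet $\Gamma$ that does not depend on $n$.

We use four permutations of $X$, each of which leaves unmentioned bits unchanged. The map $\lambda$ replaces $v$ by $(v_1,\dots,v_{2n})$. The map $\iota$ adds 1 to $p$ modulo $2^n$. For $b\in\{0,1\}$, the map $\rho_b$ replaces $(v_0,\dots,v_{n-1})$ by $(v_1,\dots,v_{n-1},v_0\oplus b)$. Let $\Pi$ be the list of nine maps formed by these four, their inverses, and the identity. A *window* is an element of $\Gamma^\Pi$, and the window of $C$ at $x$ is

$$E(C)[x]=\big(E(C)(\pi x)\big)_{\pi\in\Pi}.$$

Finally, let $\widehat w$ be the word of length $2n$ obtained from $w$ by marking its last letter and appending $n-1$ padding letters and an end letter.

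**Lemma 1 (Local Code).** *There are partial functions $\mathrm{undo}_\delta:X\times\Gamma^\Pi\to\Gamma$, one for each move, such that:*

(a) *Encodings of distinct configurations differ on at least $1/16$ of the addresses.*

(b) *If $C'=\delta(C)$, then $\mathrm{undo}_\delta(x,E(C')[x])=E(C)(x)$ for all $x$. If $C'$ is not in the range of $\delta$, the left side is undefined on at least half of the addresses.*

(c) *For a fixed window $u$, $\mathrm{undo}_\delta(x,u)$ is undefined on at least half of the addresses.*

(d) *One finite automaton, independent of $n$, reads $\widehat w,f,v$ in parallel and ends in a state $\kappa(x)$ that determines $E(I_w)(x)$, $E(C_{\rm acc})(x)$ and all the functions $\mathrm{undo}_\delta(x,\cdot)$.*

## 6. The Stage Game

We define a one-shot game $G_w$ in which each agent privately observes an address. Nature draws $i$'s address $x$ uniformly and, independently, a hidden *link* $e$ uniformly from the ten elements of $\Pi\cup\{*\}$. Agent $j$'s address is $y=e(x)$ if $e\in\Pi$, and is independent and uniform if $e=*$. With $*^{-1}=*$, the triples $(e,x,y)$ and $(e^{-1},y,x)$ have the same distribution.

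### 6.1 Definition

There are *modes* $0,\dots,m$. Modes $0$ and $m$ are *axiom modes*, with *sides* 1 and 0, respectively. Mode 1 is the *goal mode*. Modes $2,\dots,m-1$ are *rule modes*, and enumerate all pairs of a rule and a side in $\{0,1\}$.

Every action has a *phase* $k\in\mathbb Z_3$ and a *guess* $g$. There are two kinds of actions.

- A *pass* consists of a phase and an odd guess with $-1\le g\le 2m+1$.
- A *tile* consists of a phase and a mode $r$, and has guess $g=2r$. A tile of rule mode also contains two windows $u^0,u^1$.

The action set does not depend on $w$ or $n$. We write $z(a)$ for the side of the mode of $a$.

The *output* $\mathrm{out}(a,x)$ of an axiom tile is $E(C_{\rm acc})(x)$. The output of a tile with rule $(\delta_0,\delta_1)$ is the common value of $\mathrm{undo}_{\delta_0}(x,u^0)$ and $\mathrm{undo}_{\delta_1}(x,u^1)$, if both are defined and equal. In all other cases, including passes and goal tiles, the output is undefined.

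An action $a'$ is *$k$-readable* at $y$ if its phase is $k-1$ and $\mathrm{out}(a',y)$ is defined. An action $a$ of phase $k$ *agrees* with $a'$ if $a'$ is $k$-readable at $y$ and one of the following holds:

- $a$ is an axiom tile;
- $a$ is a goal tile and $\mathrm{out}(a',y)=E(I_w)(y)$;
- $a$ is a rule tile with windows $u^0,u^1$, and either $e=*$ or $\mathrm{out}(a',y)=u^{z(a')}_e$.

Put $K=(2m+1)^2$ and $\varepsilon=1/(4000m)$. For $a$ of phase $k$ and guess $g$, let $F(a,a',e,y)=0$ if $a'$ is not $k$-readable at $y$, and otherwise let

$$F(a,a',e,y)=10\,[e=*]\,\big(K-(g-2m\,z(a'))^2\big)+[a\text{ agrees with }a']. \tag{2}$$

Brackets denote indicators. Note that $F\ge0$. Let $c(a)=2-\varepsilon$ for tiles and $c(a)=0$ for passes. When $i$ plays $a$ and $j$ plays $a'$, agent $j$ pays agent $i$

$$F(a,a',e,y)-F(a',a,e^{-1},x)-c(a)+c(a'). \tag{3}$$

The game is symmetric and zero-sum. Informally, the probability that an agent assigns to side 1 selects its mode, and the two sides supply the two premises of a rule.

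### 6.2 Some Properties of Best Replies

A *policy* maps addresses to actions. Let $U_x(a,\mu)$ be the expected payoff of $a$, given address $x$, when the other agent's policy $\sigma$ is drawn independently from $\mu$. An action is *acceptable* at $x$ if it is a pass, or if no pass exceeds its payoff by more than $\varepsilon$. A policy is acceptable if its action at every address is acceptable.

For uniform $y$, let $P_k$ be the probability that $\sigma(y)$ is $k$-readable at $y$. Let $P_k^z$ be the probability that it is $k$-readable and has side $z$.

**Lemma 2 (Coordination).** *Suppose a tile of phase $k$ and mode $r$ is acceptable at $x$. Let $\alpha$ be the probability, given $x$, that it agrees with the other's action. Then*

$$(1-P_k)+(1-\alpha)+4\,|rP_k-mP_k^1|\le2\varepsilon. \tag{4}$$

*For a given $\mu$, all acceptable tiles, at all addresses, have the same phase and mode.*

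A policy $\sigma$ has a *gap* at $x$ if $\mathrm{out}(\sigma(x),x)$ is undefined. It is *damaged* if it has gaps on at least $1/32$ of the addresses. It *represents* $C$ if it is not damaged and, outside its gaps, its actions have a common side and its output is $E(C)(x)$. By Lemma 1(a), it represents at most one configuration. Let $\mathcal S_l$ be the set of policies that are damaged or represent a configuration of height at most $l$. By Lemma 1(c), every constant policy is in $\mathcal S_0$.

The next lemma is the central step. Mixing policies can destroy an encoding, but cannot forge one.

**Lemma 3 (Soundness).** *Let $\mu$ be any distribution on $\mathcal S_l$. Every acceptable policy is in $\mathcal S_{l+1}$. If a goal tile is acceptable at some address, then $\mathrm{ht}(w)\le l$.*

A *$(k,z)$-copy* of $C$ is a policy that represents $C$ without gaps and uses only phase $k$ and side $z$.

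**Lemma 4 (Completeness).** *Let $r$ be a mode, and let $\mu$ give weight $1-r/m$ to a $(k-1,0)$-copy of $C_0$ and weight $r/m$ to a $(k-1,1)$-copy of $C_1$. A copy of weight zero may be omitted. Suppose that one of the following holds:*

- *$r$ is an axiom mode;*
- *$r$ is the goal mode and $C_0=C_1=I_w$;*
- *$r$ has rule $(\delta_0,\delta_1)$, and $C_0=\delta_0(C)$ and $C_1=\delta_1(C)$ for some $C$.*

*Then at every $x$ the tile of phase $k$ and mode $r$, with windows $E(C_0)[x]$ and $E(C_1)[x]$ in the last case, beats every other action by at least $\varepsilon$. In the first case these tiles form a copy of $C_{\rm acc}$, and in the last case a copy of $C$.*

## 7. One Environment for All Horizons

### 7.1 Definition

In $\mathcal E^*$, actions affect rewards only. The state follows a finite Markov chain, and observations are functions of the state. From a start state $s_*$, which has no predecessor, the chain draws a hidden link $e$ and shows both agents a signal $\triangleright$ that occurs in no other way. At each later step it shows both agents a uniformly random public letter from the alphabet of the words $\widehat w$. It also shows each agent a private pair of bits $(f_d,v_d)$.

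We generate the private bits so that, conditional on the public word being $\widehat w$, the link and the two addresses are distributed as in $G_w$. Finite memory suffices:

- For the identity the agents receive the same fair bits, and for $*$ they receive independent ones.
- For $\iota$, agent $i$ receives fair bits, and $j$'s bits are computed with a carry, which is dropped after the marked letter.
- For $\rho_b$ and $\lambda$, the chain draws $i$'s bits $v_d$ one step ahead, and remembers $v_0$ and the running sum in Eq. 1. It outputs the feedback bit at the marked letter or the end letter, respectively.
- For the inverse links the agents exchange roles.

The state also contains two copies of the automaton of Lemma 1(d), one for each address. Eq. 3 depends on $w,x,y$ only through $\kappa(x)$ and $\kappa(y)$. It therefore defines a reward in each state that shows the end letter. All other rewards are zero. The same mechanism runs on malformed public words, where its results play no role.

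Let $a_0$ be the axiom tile of phase 0 and side 0, and let $a^*$ be the goal tile of phase 0. Let $h_w$ be the history of $2n+1$ steps in which the agent always plays $a_0$ and observes $\triangleright$, followed by $\widehat w$ and the all-zero address. Let $W$ bound the absolute values of the rewards, and put

$$\eta=\frac{\varepsilon}{2(1+4W)}.$$

### 7.2 Strategy Levels Simulate Alternating Time

**Theorem 3 (Robust Simulation).** *Take a base as in Theorem 2, a word $w$ of length $n\ge10$, and $H\ge2n+2$.*

(a) *For every $\eta$-type of level $l<\mathrm{ht}(w)$ for which $h_w$ is possible, $a^*$ is not $\eta$-optimal at $h_w$. In particular, it is played there with probability at most $\eta$.*

(b) *If $\mathrm{ht}(w)$ is finite, there is a type of level at most $\mathrm{ht}(w)+6$ whose only optimal action at $h_w$ is $a^*$. Every initial belief nested in it is certain of $s_*$ and has at most two atoms, with weights that are multiples of $1/m$. If all of these types are replaced by $\eta$-types with the corresponding beliefs, $a^*$ is the only $\eta$-optimal action at $h_w$.*

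In $\mathcal E^*$ the values of two actions differ by exactly the difference of their expected immediate rewards. This has three consequences. First, the theorem also holds for the discounted infinite horizon. Second, a type that optimizes a reward function within $\eta/2$ of the true one is an $\eta$-type, even if each nested type uses a different function. Third, softmax selection with inverse temperature at least $\eta^{-1}\ln(|A_i|/\eta)$ yields $\eta$-types.

### 7.3 Agents with a Common Reward

Take two copies of $\mathcal E^*$, called $i$'s copy and $j$'s copy, which the agents' observations do not distinguish. In an agent's own copy, the common reward is that agent's reward in $\mathcal E^*$, plus $2W+1$ if the other agent passes.

**Proposition 1 (Common Reward).** *Theorem 3 holds in this environment, where in part (b) each type is certain of the start state of its own copy.*

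## 8. Conclusions

The number of strategy levels that can matter in $H$ steps is doubly exponential in $H$, even in a fixed environment and for agents who make mistakes. No truncation at a singly exponential level can capture all finitely nested behavior in general.

The results also separate nested modeling from equilibrium analysis. With a commonly known initial state, an equilibrium of a zero-sum environment can be computed in exponential time, by applying the sequence-form linear program to its game tree (Koller, Megiddo, & von Stengel, 1996). By Theorem 2 and the time hierarchy theorem, EXPLAIN has no exponential-time algorithm.

Our environment is large and the constant $\eta$ is small. Errors are bounded at each history, and we do not treat agents who are nearly optimal only on average over histories. It remains open how depth grows in small domains such as the tiger game, and what happens when the base contains finite state controllers of bounded size.

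## Appendix A. Proofs

*Proof of Theorem 1.* A belief over $S\times M_{j,l}$ induces a distribution $\mu$ on $S\times B_{j,l}$, and every such distribution arises in this way. Call $\beta$ a *candidate* if it assigns a nonempty set $\beta(h)\subseteq A_i$ to each history. We identify it with the behavior that is uniform on these sets.

Let $P_\mu(h)$ be the probability of the observations in $h$ given its actions. Let $Q^\beta_\mu(h,a)$ be $P_\mu(h)$ times the expected remaining reward from playing $a$ at $h$ and following $\beta$ afterwards, with value zero if $P_\mu(h)=0$. Both quantities are linear in $\mu$, with coefficients computable in exponential time. By backward induction, $\beta$ is the behavior of the type with belief $\mu$ exactly when

$$\beta(h)=\operatorname{argmax}_a Q_\mu^\beta(h,a)\quad\text{for all }h. \tag{5}$$

At impossible histories all values are zero, which matches our convention. Eq. 5 is a system of linear equations and strict inequalities in $\mu$. Types of level 0 are covered by restricting $\mu$ to a single noise behavior.

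Thus $B_{i,l+1}$ consists of $B_{i,l}$ and the candidates for which Eq. 5 has a solution supported on $S\times B_{j,l}$. The pair of sets at level $l+1$ is a function of the pair at level $l$. Until the pair stops changing, each level adds a candidate for at least one agent. Agent $i$ has at most $2^{|A_i|J_i}$ candidates, which proves the bound on depth.

All the sets can be computed by doubly exponentially many linear programs of doubly exponential size. To decide EXPLAIN, test Eq. 5 together with $P_\mu(h)>0$ for each candidate with $a\in\beta(h)$.

For BOUNDED-EXPLAIN, note that these conditions involve at most $|A_i|J_i+1$ linear forms. By Carathéodory's theorem, a solution can be chosen with at most $|A_i|J_i+2$ atoms. Enumerate supports of this size, solve the linear program for each, and check recursively that its behaviors occur at the preceding level. Each call uses exponential space, and the recursion has at most exponential depth. □

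*Proof of Lemma 1.* (a) Configurations with different controls differ at every address, so suppose the controls are equal. The sets $\{d:V_d=\xi\}$ used in the parities determine $V^-$, hence the length of $V^+$, and hence $V^+$. One of these sets therefore differs between the two configurations. Let $Y(Z)\in\mathbb F_2[Z]$ be the sum of $Z^d$ over the symmetric difference. Then $Y\ne0$ and $\deg Y<D\le2^{n+1}$.

Put $f(Z)=Z^{2n}+\sum_{t=1}^{2n-1}f_tZ^t+1$. By Eq. 1, the linear functional $Z^d\mapsto v_d$ vanishes on multiples of $f(Z)$. The difference of the two parities is thus the inner product of $v$ with the coefficients of $Y\bmod f(Z)$. If $f(Z)\nmid Y$, it equals 1 for half of all $v$. It suffices to show that $f(Z)\nmid Y$ with probability at least $1/8$.

An irreducible polynomial of degree $d$, with $n<d<2n$, divides $f(Z)$ with probability $2^{2n-d-1}/2^{2n-1}=2^{-d}$. These events are disjoint, because a product of two such polynomials has degree above $2n$. By the standard count, there are at least $(2^d-2^{d/2+1})/d\ge2^d/(2d)$ irreducible polynomials of degree $d$. At most $D/(n+1)$ irreducible polynomials of degree above $n$ divide $Y$. Hence

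$$\Pr[f(Z)\nmid Y]\ \ge\ \sum_{d=n+1}^{2n-1}\frac1{2d}-\frac{D}{(n+1)2^{n+1}}\ \ge\ \frac{n-1}{4n}-\frac1{n+1}\ >\ \frac18 .$$

(b) Let $\delta$ change $q$ to $q'$, push $\gamma$ on one stack, and pop $\gamma'$ from the other. A configuration is in its range exactly when the control is $q'$ and $\gamma$ is on top of the first stack. The preimage is obtained by restoring $q$, popping $\gamma$ and pushing $\gamma'$.

Let $\mathrm{undo}_\delta(x,u)$ be undefined in three cases: the check bit of $u_{\rm id}$ is not $f_0$; its control is not $q'$; or $p$ is odd and its near entry for the first stack is not $\gamma$. For odd $p$ the near entry is the top symbol, so the second claim of (b) follows.

Otherwise the result has check bit $f_0$, control $q$, and the following entries, which are read from the window.

| Entry | Stack from which $\gamma$ is popped | Stack on which $\gamma'$ is pushed |
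|---|---|---|
| near | near entry at $\rho_{v_{n-1}}^{-1}x$ if $p\neq0$; far entry at $x$ if $p=0$ | $\gamma'$ if $p$ is odd; near entry at $\rho_1x$ if $p$ is even |
| far | far entry at $\iota x$ if $p<2^n-1$; $\varnothing$ otherwise | far entry at $\iota^{-1}x$ if $p\ne0$; near entry at $x$ if $p=0$ |
| parity of $\xi$ | parity at $\lambda^{-1}x$, plus $[\xi=\gamma]\,v_{-1}$ | parity at $\lambda x$, plus $[\xi=\gamma']\,v_0$ |

The map $\rho_{v_{n-1}}^{-1}$ sends $p$ to $2p\bmod2^n$, which raises $\mathrm{low}(p)$ by one when $p\ne0$. For even $p$, including 0, the map $\rho_1$ lowers $\mathrm{low}(p)$ by one. At $p=0$ the near and far entries have depths $n$ and $n+1$. This verifies the first two rows. The last row holds because $\lambda$ shifts the whole sequence $(v_d)$ by one position.

(c) A fixed check bit differs from $f_0$ on half of the addresses.

(d) The functions $\mathrm{undo}_\delta$ depend on $x$ only through $f_0$, $v_0$, $v_{n-1}$, $[p=0]$, $[p=2^n-1]$, and

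$$v_{-1}=v_{2n-1}+\sum_{t=1}^{2n-1}f_tv_{t-1}\pmod 2.$$

Each is computable in one pass with finite memory, using the marked letter to locate position $n-1$. The letter $E(C_{\rm acc})(x)$ depends only on $f_0$. The other nonconstant entries of $E(I_w)(x)$ are the right near entry, which is $w_{\mathrm{low}(p)}$ for $p\ne0$ and $\square$ for $p=0$, and the parities $\sum_{d<n:\,w_d=\xi}v_d$. These are computable in the same way. □

*Proof of Lemma 2.* Compare the tile $a$ with the passes $a^\pm$ of phase $k$ and guesses $2r\pm1$. We have

$$(2r\pm1-2mz)^2-(2r-2mz)^2=1\pm4(r-mz).$$

A pass is never readable, so the second term of Eq. 3 is zero for $a^\pm$ and nonpositive for $a$. The factor 10 in Eq. 2 cancels the probability of $e=*$, and under that link $y$ is uniform. Therefore

$$-\varepsilon\le U_x(a,\mu)-U_x(a^\pm,\mu)\le P_k\pm4(rP_k-mP_k^1)+\alpha-2+\varepsilon .$$

Taking both signs gives Eq. 4.

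The quantities $P_k$ and $P^1_k$ do not depend on $x$. At most one phase has $P_k>1/2$. For that phase, the values of $rP_k-mP_k^1$ for different $r$ are at least $P_k>\varepsilon$ apart, so at most one has absolute value at most $\varepsilon/2$. □

*Proof of Lemma 3.* Let $\tau$ be acceptable. By Lemma 2 its tiles have a common phase $k$ and mode $r$. If it has no tiles, or $r$ is the goal mode, it is damaged. If $r$ is an axiom mode, it is damaged or represents $C_{\rm acc}$. Suppose, then, that $r$ has rule $(\delta_0,\delta_1)$.

By Eq. 4, damaged policies have $\mu$-probability at most $32(1-P_k)\le64\varepsilon$. Put $\Delta=rP_k-mP_k^1$, so that $|\Delta|\le\varepsilon/2$. Since $1\le r\le m-1$, both

$$mP_k^1=rP_k-\Delta\qquad\text{and}\qquad mP_k^0=(m-r)P_k+\Delta$$

are at least $1-3\varepsilon$. For each $z$, the undamaged policies of side $z$ therefore have probability at least $(1-3\varepsilon)/m-64\varepsilon\ge1/(2m)$. Let $\mu_z$ be the distribution of the represented configuration, conditional on this event.

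Suppose $\tau(x)$ is a tile with windows $u^0,u^1$. If $\sigma$ has side $z$ and represents a configuration $C$ with $E(C)[x]\ne u^z$, then agreement fails on at least one link, either through unreadability or through a different output. Each link has probability $1/10$, and agreement fails with probability at most $2\varepsilon$. Hence

$$\mu_z\{C:E(C)[x]\ne u^z\}\le 2m\cdot10\cdot2\varepsilon=\frac1{100}. \tag{6}$$

*Case 1: for some $z$, every atom of $\mu_z$ has mass at most $1/100$.* Draw two configurations independently from $\mu_z$. They are distinct with probability at least $0.99$. By Lemma 1(a), their encodings differ on an expected fraction of at least $0.99/16$ of the addresses. At an address where $\tau$ plays a tile, they differ with probability at most $0.02$, by Eq. 6. So $\tau$ passes on a fraction of at least $0.99/16-0.02>1/32$, and it is damaged.

*Case 2: each $\mu_z$ has an atom $C_z$ of mass above $1/100$.* By Eq. 6, every tile $\tau(x)$ has windows $E(C_0)[x]$ and $E(C_1)[x]$. If some $C_z$ is outside the range of $\delta_z$, then $\tau$ is damaged by Lemma 1(b). If the two preimages exist and differ, then $\tau$ has a gap wherever their encodings differ, and it is damaged by Lemma 1(a). Otherwise there is a common preimage $C$, whose height is at most $l+1$. Then $\tau$ is damaged or represents $C$. This proves the first claim.

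Now let a goal tile be acceptable. Conditioning on $e=*$, Eq. 4 shows that $\mathrm{out}(\sigma(y),y)=E(I_w)(y)$ with probability at least $1-20\varepsilon>31/32$. Some $\sigma$ in the support of $\mu$ thus satisfies this equality on more than $31/32$ of the addresses. It is undamaged, so it represents a configuration of height at most $l$. By Lemma 1(a), that configuration is $I_w$. □

*Proof of Lemma 4.* We omit the term $c(a')$, which does not depend on the agent's own action. The other's action is always $k$-readable. It has phase $k-1$, so it cannot read actions of phase $k$. The variable $2m\,z(a')$ has mean $2r$ and variance $4r(m-r)\le m^2$. Put $K'=K-4r(m-r)$, so that $K'>1$. An action $a$ of phase $k$, guess $g$ and agreement probability $\alpha$ earns

$$K'-(g-2r)^2+\alpha-c(a).$$

The stated tile has $\alpha=1$ and earns $K'-1+\varepsilon$. We compare it with the other actions:

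- A pass of phase $k$ earns at most $K'-1$.
- A tile of phase $k$ and another mode earns at most $K'-5+\varepsilon$.
- Another tile of the same phase and mode exists only for a rule mode. It has a wrong window entry, and so loses at least $1/(10m)\ge\varepsilon$ in agreement probability.
- An action of another phase reads nothing and earns at most $0$.

The last assertion follows from the definition of outputs and Lemma 1(b). □

*Proof of Theorem 3.* Fix $w$. Give a behavior the observations corresponding to $\triangleright$, $\widehat w$ and an address $y$, and let it generate its own actions. The distribution of its action at time $2n+1$, as a function of $y$, is its *response*. A distribution $\mu$ on policies also has a response, namely the distribution of $\sigma(y)$, and $U_x(a,\mu)$ depends only on that response.

Call two responses *close* if their total variation distance is at most $\eta$ at every address. Replacing the other's response by a close one changes the payoff difference of two actions by at most $4W\eta$.

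If a type gives $s_*$ probability zero, these histories are impossible for it and its response is uniform. Otherwise the signal $\triangleright$ conditions its prior on $s_*$. Later observations carry no further information about the other's initial model, because actions do not affect the chain. The agent's current action also has no effect on later rewards. So at every history with observations $\triangleright,\widehat w,x$, it compares actions as in $G_w$ at $x$, against an averaged response that does not depend on $x$. Since $\varepsilon-4W\eta>\eta$, we obtain:

(∗) If the averaged response is close to that of $\mu$, an action that is beaten by at least $\varepsilon$ under $U_x(\cdot,\mu)$ is not $\eta$-optimal.

(a) Let $\mathcal R_l$ be the set of responses that are close to the response of some distribution on $\mathcal S_l$. These sets increase with $l$. They are compact and convex, and hence closed under averaging. History independent responses, including the uniform one, come from mixtures of constant policies and lie in $\mathcal R_0$.

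We show by induction that every $\eta$-type of level $l$ has its response in $\mathcal R_{l+1}$. We may assume that it gives $s_*$ positive probability. The averaged response it faces lies in $\mathcal R_l$: for $l=0$ it is noise, and for $l>0$ the inductive hypothesis applies. Let $\mu$ be a corresponding distribution on $\mathcal S_l$.

By (∗), the type's response gives probability at least $1-\eta$ to acceptable actions at each address. Condition on acceptability at each address, and choose the actions at different addresses independently. This gives a distribution on acceptable policies whose response is close to the type's. By Lemma 3 these policies lie in $\mathcal S_{l+1}$, which completes the induction.

If $l<\mathrm{ht}(w)$, Lemma 3 also shows that $a^*$ is not acceptable against $\mu$. By (∗), it is not $\eta$-optimal.

(b) All types below are certain of $s_*$, and are built for both agents. The constant policy $a_0$ is a $(0,0)$-copy of $C_{\rm acc}$. By Lemma 4 with $r=0$ or $r=m$, the best reply to a $(k,z)$-copy of $C_{\rm acc}$ is a $(k+1,1-z)$-copy. Start with the level 0 type whose noise is $a_0$, and let each further type be certain of the preceding one. Levels $0,\dots,5$ then supply copies of $C_{\rm acc}$ for all six pairs $(k,z)$.

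We claim that for every $C$ of finite height $l$ and every $(k,z)$, some type of level at most $l+5$ responds with a $(k,z)$-copy of $C$. For $l>0$, choose a rule that witnesses the height, and let $r$ be the mode with this rule and side $z$. By induction, there are types of level at most $l+4$ that supply a $(k-1,0)$-copy of $\delta_0(C)$ and a $(k-1,1)$-copy of $\delta_1(C)$. Give them weights $1-r/m$ and $r/m$, and apply Lemma 4. This proves the claim.

One more application, with the goal mode and phase 0, gives the required type. If types are replaced by $\eta$-types, the same induction and (∗) show that the prescribed tile is the only $\eta$-optimal action at each address. Each response is therefore close to the prescribed policy, which is what the next step of the induction needs. □

*Proof of Proposition 1.* A type that is certain of its own copy compares actions exactly as in $\mathcal E^*$, because the added reward does not depend on its action. This gives part (b).

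For part (a), repeat the induction above. Choose $\mu$ for the averaged response conditional on the start state of the agent's own copy. If that state has probability zero, choose any $\mu$ on $\mathcal S_l$. Suppose a tile is not acceptable against $\mu$. Then some pass beats it by more than $\eta$ conditional on the agent's own copy. In the other copy, the same pass beats it by at least $(2W+1)-2W=1>\eta$. Hence the tile is not $\eta$-optimal, whatever the weights of the two copies. This is the only consequence of (∗) that part (a) uses. □

*Proof of Theorem 2.* Chandra, Kozen and Stockmeyer (1981) show that alternating space $2^{\mathrm{poly}}$ equals 2EXPTIME, and that alternating time $2^{\mathrm{poly}}$ equals EXPSPACE. Choose the machine of Section 5 to act according to the first two bits of its input.

- On $00$, it marks off $2^n$ cells, counts deterministically through all binary strings on them, and accepts.
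- On $01$, it rejects.
- On $10$, it decides padded instances of a fixed 2EXPTIME-complete language.
- On $11$, it decides padded instances of a fixed EXPSPACE-complete language.

Polynomial padding ensures that the last two computations fit on the tape, and that accepted instances of the last one have $\mathrm{ht}(w)\le2^n$. Theorem 3 then shows that asking about $a^*$ at $h_w$, with $H=2n+2$, is a polynomial-time reduction of the first language to EXPLAIN. With level bound $2^n+6$, it reduces the second language to BOUNDED-EXPLAIN. Together with Theorem 1, this proves part 2.

For part 1, take $n=\lfloor H/2\rfloor-1$ and $w=0^n$, so that $2^{2^n}\le\mathrm{ht}(w)<\infty$. The type from Theorem 3(b) plays $a^*$ with probability one at $h_w$. No type of level below $\mathrm{ht}(w)$ does so, by Theorem 3(a) and the convention for impossible histories. Nor is its behavior history independent, since it avoids $a^*$ at $h_{w'}$ for a rejected word $w'$ of length $n$. The depth is therefore at least $\mathrm{ht}(w)$.

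Proposition 1 gives the same conclusions for a common reward. Finally, in either environment, changing each reward by at most $\eta/2$ turns exact types into $\eta$-types of the original environment, to which both parts of Theorem 3 apply. □
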